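# One counting argument certifies early stopping in scenario optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*— In incremental scenario optimization, data are gathered in stages and the collection stops as soon as the solution can be reconstructed from few of them. Garatti, Carè and Campi gave two rules for sizing the stages. They proved, through a moment problem and its dual, that both rules keep the risk of the returned solution below a preset level with a preset confidence. We derive both guarantees, with unchanged sample sizes, from Markov's inequality applied to a count of subsamples. The setting is that of convex programs with independent and identically distributed scenarios and a solution that is unique after a fixed tie-break. Non-degeneracy is not needed when complexity is measured by the smallest subsample that reproduces the solution. We also show that the recursion defining the second rule never ends with an error, a question that had been left open.**

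***Index Terms*— scenario optimization, sample compression, sequential methods.**

## I. Introduction

A SCENARIO PROGRAM turns observations $\delta_1,\dots,\delta_N$ of an uncertain quantity into a decision by solving

$$\min_{x\in\mathcal X}\ c(x)\qquad\text{subject to:}\quad x\in\mathcal X_{\delta_i},\quad i=1,\dots,N. \tag{1}$$

The cost $c$ and the sets $\mathcal X,\mathcal X_\delta\subseteq\mathbb R^d$ are convex. The observations, or "scenarios", are drawn independently from an unknown probability $\mathbb P$. A decision is judged by how often it fails on cases that have not been seen.

*Definition 1 (risk):* For $x\in\mathcal X$, the number $V(x)=\mathbb P\{\delta: x\notin\mathcal X_\delta\}$ is called the *risk* of $x$. ⋆

The classical theory [1], [2] controls the risk by choosing $N$ from the dimension $d$. The wait-and-judge theory [3] assesses it afterwards from the "complexity", the number of scenarios that determine the solution. Garatti, Carè and Campi [4] built a sequential scheme on the latter idea: stage $j$ solves (1) with $N_j$ scenarios and halts if the complexity is at most $j$. Given $\epsilon,\beta\in(0,1)$, their main results select $N_0,\dots,N_d$ so that, for every $\mathbb P$, the returned solution $x^*$ satisfies

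$$\Pr\{V(x^*)>\epsilon\}\le\beta, \tag{2}$$

where $\Pr$ refers to the draw of the scenarios. Two selections are offered:

(i) a basic rule [4, Theorem 1], justified by invoking the variational bound of [3] and checking that a polynomial satisfies a family of differential inequalities;

(ii) a refined, recursive rule [4, Theorem 4], justified by a moment problem over generalized distribution functions, which is truncated and then dualized.

### A. The contribution of this paper

We prove both results from one observation. If a solution of high risk is determined by few scenarios, then every subsample containing those scenarios is *deceptive*: its solution has high risk and yet satisfies all the constraints left out. A fixed subsample is unlikely to be deceptive, so it is unlikely that many are. This is Lemma 1. Result (i) follows by adding up its instances, and result (ii) by a telescoping sum. No earlier risk bound is invoked.

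The ingredients have precedents. That unused scenarios act as a hidden validation set is the idea behind the stable compression bounds of Bousquet *et al.* [5] and Hanneke and Kontorovich [6], who hold out blocks of the sample. The bound that Lemma 1 gives for a single stage is the formula obtained by Berger [7] for compressions of *a priori* bounded size. Calafiore identifies this formula as the value of the dual bound [8, eq. (17)], and proves a sharper binomial bound for LP-type problems [8, Theorem 1]. The weights that we attach to subsample sizes come from the dual polynomials of [4], and a similar weighting appears in [9, Proposition 1].

The closest work is that of Paccagnan and Tirlea [10], who removed duality from the proof of a compression bound at one sample size. They split the bad event by compression size, reduce by symmetry to one distinguished compression set, and propagate a one-step inequality along a triangular array. Laws with atoms are handled separately. Iterating their inequality gives, in essence, the case $K=\{k\}$ of Lemma 1.

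Thus the inequality of Lemma 1 is not new in substance. The simplification lies in its proof and in its use across stages. The arguments of [3], [4], [7] and [10] need each sample to have *one* distinguished set of determining scenarios. Our count is one-sided and only needs such a set to exist. This removes the symmetrization, the reduction to a non-degenerate or atomless case, the induction on the sample size and, for result (i), the splitting by complexity.

Two additions to [4] come with the argument. Its non-degeneracy assumption can be dropped if complexity is defined as in Definition 2 below. Moreover, the recursion in (ii) never fails, which answers the question in [4, Remark 2].

### B. Structure of the paper

Section II describes the scheme and states the counting lemma. Sections III and IV treat the basic and the refined rule, and Section V concludes. The proofs are collected in the Appendix.

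## II. The sequential scheme

### A. Solutions and their complexity

Let $\delta_1,\delta_2,\dots$ be independent with law $\mathbb P$. As is customary, all events considered are taken to be measurable. The following is Assumption 1 of [4].

*Assumption 1 (existence and uniqueness):* For every finite sample, the empty one included, (1) has a solution. Ties are resolved by minimizing in succession fixed convex functions $t_1,t_2,\dots$, and this leaves exactly one point. ⋆

In other words, the solution is the best feasible point in the lexicographic order of $(c,t_1,t_2,\dots)$. For a finite index set $I$, let $x_I$ be the solution when only the constraints with $i\in I$ are enforced.

*Definition 2 (basis and complexity):* A *basis* of $I$ is a set $B\subseteq I$ of smallest cardinality such that $x_B=x_I$. The *complexity* $s_I$ is this cardinality. When $I=\{1,\dots,N\}$, we write $x^*_N$ and $s^*_N$. ⋆

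The risk analysis uses just one property of (1):

$$B\text{ a basis of }J,\quad B\subseteq I\subseteq J\quad\Longrightarrow\quad x_I=x_J\ \text{ and }\ s_I=s_J. \tag{3}$$

Indeed, $x_B$ is the best point under the constraints in $B$ and, being equal to $x_J$, it satisfies those in $I$. Hence $x_I=x_J$. The set $B$ then reproduces $x_I$, and no smaller subset of $I$ does, since such a subset would also reproduce $x_J$.

*Remark 1 (relation to [4]):* In [4], complexity is the number of support constraints, those whose individual removal changes the solution. It is also assumed there that these constraints alone reproduce the solution with probability 1 (non-degeneracy). By (3), every basis contains all the support constraints. Under non-degeneracy, therefore, the two notions of complexity agree with probability 1, and Theorems 1 and 2 below contain the corresponding theorems of [4]. For the use of smallest subsamples in degenerate problems at a fixed sample size, see [11]. ⋆

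### B. Incremental scenario optimization

*Algorithm 1 (incremental scheme of [4]):*

input = $N_0,\dots,N_d$; output = $x^*$.

FOR $j=0,1,\dots,d$: solve (1) with the first $N_j$ scenarios; IF $s^*_{N_j}\le j$ THEN halt and RETURN $x^*:=x^*_{N_j}$. ⋆

The algorithm always halts because complexity never exceeds $d$. This classical fact is reproved in Appendix E, the only place where convexity is used. Clearly,

$$\Pr\{V(x^*)>\epsilon\}\le\sum_{j=0}^d\Pr\{s^*_{N_j}\le j\ \wedge\ V(x^*_{N_j})>\epsilon\}. \tag{4}$$

### C. A counting lemma

Throughout, $\epsilon,\beta\in(0,1)$ are fixed and

$$b_k(n)=\binom nk(1-\epsilon)^{n-k},$$

with $b_k(n)=0$ for $n<k$.

*Lemma 1:* Let $0\le k\le m\le N$ and $K\subseteq\{0,\dots,k\}$. Under Assumption 1,

$$b_k(m)\,\Pr\{s^*_N\in K\ \wedge\ V(x^*_N)>\epsilon\}\ \le\ b_k(N)\,\Pr\{s^*_m\in K\}. \tag{5}$$

⋆

Appendix A contains the proof.

## III. The basic selection of $N_0,N_1,\dots,N_d$

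Both rules of [4] are expressed through the integers

$$\bar M_j=\min\Big\{N\ge j:\ \sum_{i=0}^{j-1}\binom Ni\epsilon^i(1-\epsilon)^{N-i}\le\beta\Big\},\qquad j=1,\dots,d,$$

and $\bar M_0=\bar M_1$. We only need that $\bar M_j\ge j$ and that $\bar M_j$ is nondecreasing in $j$, both of which are immediate from the definition.

*Theorem 1 (cf. [4, Theorem 1]):* For $j=0,\dots,d$, let

$$N_j=\min\Big\{N\ge\bar M_j:\ b_j(N)\le\frac{\beta}{(d+1)(\bar M_j+1)}\sum_{m=j}^{\bar M_j}b_j(m)\Big\}. \tag{6}$$

Under Assumption 1, Algorithm 1 with this input satisfies (2) for every $\mathbb P$. ⋆

The minimum exists because $b_j(N)\to0$ as $N\to\infty$. The proof, in Appendix B, bounds the last probability in (5) by 1 and sums over $m$.

## IV. The refined selection of $N_0,N_1,\dots,N_d$

The refined rule exploits what the previous proof discards: for each $m$, the probabilities $\Pr\{s^*_m=k\}$ add up to at most 1 over $k$. Below, $[y]_+=\max\{y,0\}$.

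*Algorithm 2 (refined rule of [4]):*

input = $\epsilon,\beta$; output = $N_0,\dots,N_d$.

0. Set $\lambda_{k,d}:=\beta/(\bar M_d+1)$ for $k=0,\dots,d$.

1. FOR $j=d,d-1,\dots,0$ execute steps 1.1 and 1.2.

   1.1. Set
   $$N'_j:=\min\Big\{N\ge\bar M_j:\ b_j(N)\le\lambda_{j,j}\sum_{m=j}^{\bar M_j}b_j(m)\Big\}.$$

   1.2. FOR $k=0,\dots,j-1$ set
   $$\mu_{k,j}:=\frac{\Big[b_k(N'_j)-\lambda_{k,j}\sum_{m=\bar M_{j-1}+1}^{\bar M_j}b_k(m)\Big]_+}{\lambda_{k,j}\sum_{m=k}^{\bar M_{j-1}}b_k(m)}.$$
   IF $\mu_{k,j}\ge1$ THEN halt with an error; ELSE set $\lambda_{k,j-1}:=(1-\mu_{k,j})\lambda_{k,j}$.

2. RETURN $N_j:=\max\{N'_0,\dots,N'_j\}$ for $j=0,\dots,d$. ⋆

In [4] the loops over $j$ and $k$ are nested in the opposite order. The defining equations are the same, and so are the numbers produced.

*Theorem 2 (cf. [4, Theorem 4]):* Let $N_0,\dots,N_d$ be returned by Algorithm 2. Under Assumption 1, Algorithm 1 with this input satisfies (2) for every $\mathbb P$. ⋆

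The proof is in Appendix C. It reads the recursion as follows. For each complexity $k$, every subsample size $m\le\bar M_d$ carries a weight $\beta/(\bar M_d+1)$. The stages $j\ge k$ share this weight, each taking enough to apply Lemma 1.

An error would mean that the weight has run out. Whether this can happen is left open in [4, Remark 2]. The next result, which is not needed for Theorem 2, shows that it cannot.

*Theorem 3:* For all $d\ge1$ and $\epsilon,\beta\in(0,1)$, Algorithm 2 terminates without error. ⋆

The reason, detailed in Appendix D, is that lower complexities always have at least as much weight left as higher ones.

## V. Conclusions

The incremental scheme spends no data on validation, but a solution of low complexity has already passed many validation tests inside its own sample. For convex programs with independent and identically distributed scenarios and a unique tie-broken solution, counting these tests justifies both sample-size rules of [4]. The refined rule, moreover, is available for every choice of the parameters.

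## Appendix

### A. Proof of Lemma 1

Call a set $I\subseteq\{1,\dots,N\}$ of cardinality $m$ *deceptive* if $s_I\in K$, $V(x_I)>\epsilon$, and $x_I$ satisfies the $N-m$ constraints outside $I$. Let $Z$ be the number of deceptive sets.

For a fixed $I$, the first two conditions involve only the scenarios in $I$. Given these scenarios, the third holds with probability $(1-V(x_I))^{N-m}$. Hence

$$\mathbb E[Z]\le\binom Nm(1-\epsilon)^{N-m}\Pr\{s^*_m\in K\}.$$

Suppose now that $s^*_N\in K$ and $V(x^*_N)>\epsilon$. Then $\{1,\dots,N\}$ has a basis with at most $k$ elements. By (3), every $m$-element subset containing this basis is deceptive, so that $Z\ge\binom{N-k}{N-m}$. Markov's inequality gives

$$\Pr\{s^*_N\in K\wedge V(x^*_N)>\epsilon\}\le\frac{\binom Nm(1-\epsilon)^{N-m}}{\binom{N-k}{N-m}}\Pr\{s^*_m\in K\}=\frac{b_k(N)}{b_k(m)}\Pr\{s^*_m\in K\},$$

where we used $\binom Nm\binom mk=\binom Nk\binom{N-k}{N-m}$. ■

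### B. Proof of Theorem 1

Apply (5) with $k=j$, $K=\{0,\dots,j\}$ and $N=N_j$, and sum over $m=j,\dots,\bar M_j$:

$$\Pr\{s^*_{N_j}\le j\wedge V(x^*_{N_j})>\epsilon\}\sum_{m=j}^{\bar M_j}b_j(m)\le(\bar M_j+1)\,b_j(N_j).$$

By (6), each of the $d+1$ terms in (4) is therefore at most $\beta/(d+1)$. ■

### C. Proof of Theorem 2

Fix $k\in\{0,\dots,d\}$. In what follows, $m$ ranges over $k,\dots,\bar M_d$. For $j=k,\dots,d$, define

$$w_j(m)=\lambda_{k,j}\mathbf 1\{m\le\bar M_j\}-\lambda_{k,j-1}\mathbf 1\{m\le\bar M_{j-1}\},$$

the second term being omitted when $j=k$. Since $\lambda_{k,j}$ and $\bar M_j$ are nondecreasing in $j$, these weights are nonnegative and vanish for $m>\bar M_j$. They telescope to

$$\sum_{j=k}^d w_j(m)=\frac{\beta}{\bar M_d+1}. \tag{7}$$

Algorithm 2 ensures that

$$b_k(N'_j)\le\sum_m w_j(m)\,b_k(m). \tag{8}$$

For $j=k$, this is step 1.1. For $j>k$, it is the definition of $\mu_{k,j}$, because $w_j(m)$ equals $\mu_{k,j}\lambda_{k,j}$ for $m\le\bar M_{j-1}$ and $\lambda_{k,j}$ for $\bar M_{j-1}<m\le\bar M_j$.

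Inequality (8) remains true with $N_j\ge N'_j$ in place of $N'_j$. To see this, note that the ratio $b_k(n+1)/b_k(n)=(1-\epsilon)(n+1)/(n+1-k)$ is nonincreasing in $n\ge k$. If it exceeded 1 at $n=N'_j$, we would have $b_k(m)\le b_k(N'_j)$ for all $m\le\bar M_j$. By (7), the right-hand side of (8) would then be at most $\beta\, b_k(N'_j)$, a contradiction. So $b_k$ is nonincreasing from $N'_j$ on.

Now take (5) with $K=\{k\}$ and $N=N_j$, multiply by $w_j(m)$, and sum over $m\le\bar M_j$. In view of (8) with $N_j$, this yields

$$\Pr\{s^*_{N_j}=k\wedge V(x^*_{N_j})>\epsilon\}\le\sum_m w_j(m)\Pr\{s^*_m=k\}.$$

Sum over $j=k,\dots,d$ using (7), and then over $k$. By (4),

$$\Pr\{V(x^*)>\epsilon\}\le\frac{\beta}{\bar M_d+1}\sum_{m=0}^{\bar M_d}\sum_{k=0}^d\Pr\{s^*_m=k\}\le\beta.$$

■

### D. Proof of Theorem 3

We show by backward induction that iteration $j$ is reached without error and that

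$$\lambda_{0,j}\ge\lambda_{1,j}\ge\dots\ge\lambda_{j,j}>0. \tag{9}$$

This is clear for $j=d$. Assume it for some $j\ge1$, so that $N'_j$ is finite. For $k\le j$ and $0\le m\le\bar M_j$, put $r_k(m)=b_k(m)/b_k(N'_j)$, and let

$$R_k=\sum_{m=0}^{\bar M_{j-1}}r_k(m),\qquad S_k=\sum_{m=\bar M_{j-1}+1}^{\bar M_j}r_k(m).$$

For $k<j$ we have $r_{k+1}(m)=r_k(m)\,(m-k)/(N'_j-k)\le r_k(m)$. Hence $R_k$ and $S_k$ are nonincreasing in $k$. Also, $R_k>R_j\ge0$ for $k<j$, since $k\le\bar M_{j-1}$ and $r_k(k)>0=r_j(k)$. Therefore, by (9) and step 1.1,

$$\lambda_{k,j}(R_k+S_k)>\lambda_{j,j}(R_j+S_j)\ge1,\qquad k<j.$$

It follows that $\mu_{k,j}=[1-\lambda_{k,j}S_k]_+/(\lambda_{k,j}R_k)<1$. No error occurs, and

$$\lambda_{k,j-1}=\lambda_{k,j}-\frac{[1-\lambda_{k,j}S_k]_+}{R_k}>0.$$

As $k$ grows, the first term does not increase and the fraction does not decrease. This proves (9) for $j-1$. Finally, at $j=0$, $N'_0$ is finite by (9) and step 1.2 is empty. ■

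### E. Complexity is at most $d$

This fact is well known (see [1]), and we include the standard argument for completeness. The points of $\mathcal X$ that are strictly better than $x_I$ in the lexicographic order of $(c,t_1,t_2,\dots)$ form a convex set $\mathcal X'$. The family consisting of $\mathcal X'$ and the sets $\mathcal X_{\delta_i}$, $i\in I$, has empty intersection. By Helly's theorem, so does a subfamily with at most $d+1$ members. This subfamily includes $\mathcal X'$, because $x_I$ lies in all the other sets. Its remaining members, at most $d$ constraints, admit $x_I$ and no better point of $\mathcal X$. By uniqueness they reproduce $x_I$. ■
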